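# Learning from Concentrated Deterministic Processes: The Price Is Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for generative adversarial learning (GAL) from one trajectory of a chaotic system have recently been derived from the Chazottes-Gouëzel concentration inequality. They give the Jensen-Shannon rate $n^{-1/2}$, up to a logarithm, for $C^{k,\alpha}$ generators on $[0,1]^d$ with $k+\alpha>2+d/2$. This is one derivative more than independent samples require.

We determine what the inequality can deliver. Under it, the minimax rate for an $s$-smooth density is exactly $n^{-2s/(2s+d+2)}$, the rate for independent samples in dimension $d+2$. The lower bound holds for smooth Anosov diffeomorphisms of one flat torus, with one observable and one concentration constant. The threshold $2+d/2$ is sharp. Above it, GAL converges almost surely at a faster rate, which is optimal. Below it, there is a single finite-dimensional system that satisfies the inequality and on which GAL is polynomially slower than $n^{-1/2}$ along a subsequence.

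**Keywords:** Minimax Lower Bounds • Generative Adversarial Learning • Concentration Inequalities • Anosov Diffeomorphisms

## 1. Introduction

Generative models of physical systems are usually trained on one long simulation. Consecutive samples are then deterministically related, and a learning theory needs a substitute for independence. Concentration inequalities are an attractive candidate, since they fit directly into the classical proofs.

This program is carried out in [1] for Lipschitz observables of systems modeled by Young towers with exponential tails. The authors prove that GAL has Jensen-Shannon error $O(\sqrt{\log n/n})$ almost surely, provided that $k+\alpha>2+d/2$. The dynamics enter their estimates only through the inequality of Chazottes and Gouëzel [4], and they point out that other systems with such an inequality can take the place of Young towers. The inequality is indeed known beyond that setting [5]. For independent and identically distributed (i.i.d.) data, however, $k+\alpha>1+d/2$ suffices [2], and the minimax rate for $s$-smooth densities is $n^{-2s/(2s+d)}$ [12, 14].

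Earlier work suggests that the additional derivative is an artifact. Density estimators for dynamical systems reach or nearly reach the i.i.d. rates under assumptions on the decay of correlations [6, 8]. So do the empirical measures of contracting Markov chains [9]. Slower convergence is shown in [7], but for a particular estimator and for intermittent maps, which lack exponential concentration. We know of no lower bound that separates concentrated from independent data.

The goal of this article is to prove such a bound, together with a matching upper bound. We show that the Lipschitz concentration inequality costs exactly two dimensions:

- The minimax Jensen-Shannon rate is $n^{-2s/(2s+d+2)}$ for every $s>0$ (Theorem 6.1).
- The worst-case uniform deviation over $s$-smooth test functions is $n^{-s/(d+2)}$ for $s<1+d/2$ (Theorem 6.2). The bound of [1] on the expected generalization error therefore fails below its threshold, even for Anosov diffeomorphisms.
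- Under concentration alone, the almost sure rate of [1] improves polynomially if $k+\alpha>2+d/2$ and fails if $k+\alpha<2+d/2$ (Theorem 6.4).

The second result also determines the speed of the empirical measure in the Kantorovich distance. For $d=1$, the argument of [3, Theorem 5.2], run with Lipschitz observables only, gives $n^{-1/4}$. The correct order is $n^{-1/3}$, and $n^{-1/(d+2)}$ in general.

The mechanism is slow motion at small scales. Divide the cube into cells of side $h$. In each cell, tilt the density by a random amount of size $\delta$ that persists for $m$ steps. One tilt moves about $mh^d$ samples by a distance $\delta h$, and $nh^{-d}/m$ independent tilts occur in $n$ steps. Their total contribution to the variance of a separately 1-Lipschitz observable is $n\cdot m\delta^2h^{d+2}$. Concentration thus tolerates a memory of length $\delta^{-2}h^{-d-2}$, whereas i.i.d. samples reveal a tilt after $\delta^{-2}h^{-d}$ steps.

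This construction and its deterministic realizations are the new ingredients. The hypercube of alternatives is Assouad's classical device [14]. The upper bounds combine localization at the saddle point, used for GANs in [12], with a Fourier decomposition as in [9].

## 2. Generative Adversarial Learning from Concentrated Data

Let $I=[0,1]^d$, with Lebesgue measure $\lambda$. For $s>0$, put $r=\lceil s\rceil-1$ and let $\mathcal C^s=C^{r,s-r}(I)$. Its norm is the largest supremum of a derivative of order at most $r$, plus the largest $(s-r)$-Hölder coefficient of a derivative of order $r$. For $R>1$, let $\mathcal F_s(R)$ be the set of probability densities with $\|f\|_{\mathcal C^s}\le R$ and $f\ge 1/R$. We abbreviate
$$\rho_n(s)=n^{-\frac{2s}{2s+d+2}}.$$
Constants in $\lesssim$ and $\asymp$ may depend on $d,s,R$, on the hypothesis spaces and on the constant $\Gamma$ below. They never depend on $n$ or otherwise on the data process.

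For a signed measure $\sigma$, we write $\sigma(f)=\int f\,d\sigma$ and denote the total variation norm by $\|\sigma\|_1$. If probability measures $\mu,\mu'$ have densities $f,f'$ with respect to a common measure, then [13] and the Cauchy-Schwarz inequality give
$$\tfrac18\|\mu-\mu'\|_1^2\le\frac14\int\frac{(f-f')^2}{f+f'}\le d_{JS}(\mu,\mu')\le\frac12\int\frac{(f-f')^2}{f+f'}.\tag{1}$$

The data $Y_1,Y_2,\dots$ have common law $\mu$ on $I$, with density $f_\mu$ if one exists. The noise $Z_1,Z_2,\dots$ is i.i.d. with law $\lambda$ and independent of the data. The empirical measures of their first $n$ terms are $\mu_n$ and $\lambda_n$. An *estimator* is a probability measure that depends measurably on $Y_1,\dots,Y_n$ and on independent auxiliary randomness.

We use the hypothesis spaces of [1, 2]. Fix $k\ge2$ and $\alpha\in(0,1]$, and set
$$\beta=k+\alpha-1>1.$$
The threshold of [1] then reads $\beta>1+d/2$.

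**Assumption 2.1 (Hölder model).** The space $\mathcal H^G$ consists of the bijections $\phi$ of $I$ with $\|\phi\|_{\mathcal C^{\beta+1}}\le K$ and $\|\phi^{-1}\|_{\mathcal C^{\beta+1}}\le\hat K$. We write $\mu_\phi=\phi_*\lambda=f_\phi\lambda$. The space $\mathcal H^D$ consists of the functions with $B\le\xi\le1-B$, $\|D\xi\|_\infty\le C_1$ and $\|\xi\|_{\mathcal C^\beta}\le C_2$. We require $K,\hat K>\sqrt d$, $0<B<\frac12<C_2$, $C_1>0$ and
$$f_\phi/(f_\phi+f_{\phi'})\in\mathcal H^D\qquad\text{for all }\phi,\phi'\in\mathcal H^G.$$

This assumption is in force throughout. By [1, Section 3], it holds once $B$ is small and $C_1,C_2$ are large, and the minimax problem for
$$\hat{\mathcal L}(\phi,\xi)=\tfrac12\mu_n(\log\xi)+\tfrac12\lambda_n\bigl(\log(1-\xi\circ\phi)\bigr)$$
has solutions. Let $\hat\phi_n$ be any measurable choice of a minimizer of $\max_{\xi\in\mathcal H^D}\hat{\mathcal L}(\cdot,\xi)$ over $\mathcal H^G$. We call $\mu$ *realizable* if $\mu=\mu_\phi$ for some $\phi\in\mathcal H^G$. Since $f_\phi=|\det D\phi^{-1}|$, all realizable densities lie in one class $\mathcal F_\beta(R)$.

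**Definition 2.2 (local modulus).** For a signed measure $\sigma$ on $I$ and $t\in(0,1]$, let
$$\omega_s(\sigma,t)=\sup\{|\sigma(f)|:\ \|f\|_{\mathcal C^s}\le1,\ \|f\|_2\le t\}.$$

The Kantorovich distance satisfies $W_1(\mu_n,\mu)\asymp\omega_1(\mu_n-\mu,1)$. The generalization error of [1] satisfies
$$\varepsilon^\mu_{\rm gen}(n):=\sup_{\xi\in\mathcal H^D}|(\mu_n-\mu)(\log\xi)|\asymp\omega_\beta(\mu_n-\mu,1).\tag{2}$$
Indeed, the functions $\log\xi$ are bounded in $\mathcal C^\beta$, and $\frac12e^f\in\mathcal H^D$ whenever $\|f\|_{\mathcal C^\beta}$ is small.

The next estimate is deterministic and allows any reference generator. It will therefore serve for both upper and lower bounds.

**Proposition 2.3 (local error decomposition).** For all samples, all $\phi_*\in\mathcal H^G$ and all $t\in(0,1]$,
$$\|f_{\hat\phi_n}-f_{\phi_*}\|_2\lesssim t+\Delta,\qquad\text{where}\quad\Delta=\frac{\omega_\beta(\mu_n-\mu_{\phi_*},t)+\omega_\beta(\lambda_n-\lambda,t)}{t}.$$

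*Proof.* Let $\mathcal L_*(\phi,\xi)=\frac12\mu_{\phi_*}(\log\xi)+\frac12\mu_\phi(\log(1-\xi))$ and $r(\xi)=\|\xi-\frac12\|_2$. Then
$$2(\hat{\mathcal L}-\mathcal L_*)(\phi,\xi)=(\mu_n-\mu_{\phi_*})(\log2\xi)+(\lambda_n-\lambda)\bigl(\log(2-2\xi\circ\phi)\bigr).$$
Both integrands are bounded in $\mathcal C^\beta$. Both have $L^2$-norm $\lesssim r(\xi)$, as $f_\phi$ is bounded. Since $|\sigma(f)|\le(\|f\|_{\mathcal C^\beta}+\|f\|_2/t)\,\omega_\beta(\sigma,t)$, we obtain
$$|\hat{\mathcal L}-\mathcal L_*|(\phi,\xi)\lesssim(t+r(\xi))\Delta.\tag{3}$$
At the reference generator,
$$\mathcal L_*(\phi_*,\xi)+\log2=\tfrac12\mu_{\phi_*}\bigl(\log(1-4(\xi-\tfrac12)^2)\bigr)\le-2(\min f_{\phi_*})\,r(\xi)^2.$$
Adding (3) and maximizing over $r(\xi)$ gives $\max_\xi\hat{\mathcal L}(\phi_*,\xi)+\log2\lesssim t\Delta+\Delta^2$. By minimality, the same holds with $\hat\phi_n$ in place of $\phi_*$.

Now let $a=\|f_{\hat\phi_n}-f_{\phi_*}\|_2$ and $\hat\xi=f_{\phi_*}/(f_{\phi_*}+f_{\hat\phi_n})\in\mathcal H^D$. Then $r(\hat\xi)\lesssim a$, and (1) gives
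$$\mathcal L_*(\hat\phi_n,\hat\xi)+\log2=d_{JS}(\mu_{\phi_*},\mu_{\hat\phi_n})\gtrsim a^2.$$
Using (3) again yields $a^2\lesssim(t+a)\Delta+\Delta^2$, which implies the assertion. ∎

We turn to the assumption on the data. A random variable $F$ has *variance proxy* $v$ if $\mathbb Ee^{a(F-\mathbb EF)}\le e^{a^2v/2}$ for all $a\in\mathbb R$.

**Definition 2.4 (concentrated process).** A stationary process $(X_i)$ in a metric space is *$\Gamma$-concentrated* if $F(X_1,\dots,X_n)$ has variance proxy $\Gamma\sum_iL_i^2$ whenever $n\in\mathbb N$ and $F$ is $L_i$-Lipschitz in its $i$-th argument. We call the $L_i$ the *coefficients* of $F$. The class of $\Gamma$-concentrated processes in $I$ is denoted by $\mathcal P(\Gamma)$.

We use three standard facts.

- *Conditioning.* If $F$ has variance proxy $v$ conditionally on a $\sigma$-algebra, and its conditional mean has variance proxy $v'$, then $F$ has variance proxy $v+v'$.
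- *McDiarmid's inequality* [10]. A function of independent variables that changes by at most $c_i$ with the $i$-th of them has variance proxy $\frac14\sum_ic_i^2$. In particular, the noise is $\frac d4$-concentrated.
- *Cat maps.* Let $\mathbb T=\mathbb R/2\mathbb Z$ and $A_d(u,v)=(2u+v,u+v)$ on the flat torus $\mathbb T^d\times\mathbb T^d$. There is $C_A=C_A(d)$ such that the orbits of $A_1$ and $A_d$, started from Haar measure, are $C_A$-concentrated. This follows from the inequality for Gibbs measures on mixing subshifts of finite type [4, Theorem 2.4] by Markov coding. The same constant serves for all positive powers of these maps, since coefficients may vanish.

**Definition 2.5 (Anosov data).** Identify $\mathbb T$ with $[-1,1)$ and put $\operatorname{fold}(u)=(|u_1|,\dots,|u_d|)$. On $\mathbb T^2\times\mathbb T^d\times\mathbb T^d$, let $g(w,u,v)=\operatorname{fold}(u)$. The class $\mathcal A(\Gamma)$ consists of the processes $Y_i=g(T^iX)$ such that

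- $T$ is $C^\infty$-conjugate to a hyperbolic automorphism of this torus,
- $X$ follows the smooth invariant distribution of $T$,
- the states $(T^iX)$ are $\Gamma$-concentrated for the flat metric.

Since $g$ is 1-Lipschitz, $\mathcal A(\Gamma)\subseteq\mathcal P(\Gamma)$. These maps are modeled by Young towers with exponential tails [15], which are aperiodic because their Markov partitions have primitive transition matrices. In the notation of [1], we have $C\le\Gamma$ and $L=1$.

## 3. Upper Bounds under Concentration

Let $\chi_\ell(y)=e^{\mathrm i\pi\ell\cdot y}$ for $\ell\in\mathbb Z^d$, and put
$$\Sigma_j(\sigma)=\Bigl(\sum_{|\ell|_\infty\le2^j}|\sigma(\chi_\ell)|^2\Bigr)^{1/2}.$$

**Lemma 3.1 (bounding the local modulus).** Let $n\ge2$ and $D\ge d$. Let $\sigma$ be a difference of random probability measures on $I$ with $\mathbb E|\sigma(\chi_\ell)|^2\lesssim|\ell|^{D-d}/n$ for $\ell\ne0$. Then $\mathbb E\Sigma_j(\sigma)^2\lesssim2^{jD}/n$, and
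$$\bigl(\mathbb E\,\omega_s(\sigma,t)^2\bigr)^{1/2}\lesssim\begin{cases}n^{-1/2}\,t^{1-D/(2s)}&\text{if }s>D/2,\\ n^{-1/2}\log n&\text{if }s=D/2,\\ n^{-s/D}&\text{if }s<D/2.\end{cases}$$

*Proof.* The first claim follows by summation. With the trigonometric polynomials $P_jf$ of Lemma A.1 and $j\le J$, write
$$f=P_jf+\sum_{j<i\le J}(P_if-P_{i-1}f)+(f-P_Jf).$$
The Cauchy-Schwarz inequality and Parseval's identity give
$$\omega_s(\sigma,t)\lesssim t\,\Sigma_j(\sigma)+\sum_{j<i\le J}2^{-is}\Sigma_i(\sigma)+2^{-Js}.$$
Take $L^2(\mathbb P)$-norms. If $s>D/2$, choose $2^{-js}\asymp t$ and let $J\to\infty$. Otherwise, choose $j=0$ and $2^J\asymp n^{1/D}$. ∎

The lemma applies with $D=d$ to the centered empirical measure of $n$ pairwise independent points. It applies with $D=d+2$ to $\mu_n-\mu$ for data in $\mathcal P(\Gamma)$, because the real and imaginary parts of $\chi_\ell$ are $\pi|\ell|$-Lipschitz.

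**Proposition 3.2 (a minimum distance estimator).** For all $s>0$ and $R>1$, there is an estimator with $\mathbb E\,d_{JS}(\mu,\hat\mu)\lesssim\rho_n(s)$ for all data in $\mathcal P(\Gamma)$ with $f_\mu\in\mathcal F_s(R)$.

*Proof.* Let $\hat f$ be a measurable minimizer of $\Sigma_j(\mu_n-f\lambda)$ over $f\in\mathcal F_s(R)$, which is compact in the supremum norm. For $u=\hat f-f_\mu$ we have $\Sigma_j(u\lambda)\le2\Sigma_j(\mu_n-\mu)$. By Lemma A.1,
$$\|u\|_2^2=\int_Iu\,P_ju+\int_Iu\,(u-P_ju)\lesssim\|u\|_2\bigl(\Sigma_j(u\lambda)+2^{-js}\bigr).$$
Thus $\mathbb E\|u\|_2^2\lesssim2^{j(d+2)}/n+2^{-2js}$. Choose $2^j\asymp n^{1/(2s+d+2)}$ and apply (1). ∎

**Proposition 3.3 (fast rate for GAL).** Let $\beta>1+d/2$. There is a constant $c$ such that, for all data in $\mathcal P(\Gamma)$ with realizable $\mu$,
$$d_{JS}(\mu,\mu_{\hat\phi_n})\le c\,\rho_n(\beta)$$
holds in expectation, and almost surely for all large $n$.

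*Proof.* Put $t=\rho_n(\beta)^{1/2}$, so that $n=t^{-2-(d+2)/\beta}$. Apply Proposition 2.3 with $\mu_{\phi_*}=\mu$. By Lemma 3.1 with $D=d+2$, both moduli have $L^2(\mathbb P)$-norm $\lesssim t^2$. Together with (1), this proves the bound in expectation.

Next, use Lemma A.1 with $2^j\asymp t^{-2/(2\beta+d)}$. Every test function in the definition of $\omega_\beta(\cdot,t)$ has Lipschitz constant at most
$$\Lambda\asymp t^{1-\frac{d+2}{2\beta+d}}.$$
Each modulus is therefore a separately Lipschitz function of its sample, with coefficients $\Lambda/n$. It exceeds its mean by $t^2$ with probability at most $\exp(-c'nt^4/\Lambda^2)$, for some $c'>0$. Here
$$nt^4/\Lambda^2\asymp t^{-\frac{d(d+2)}{\beta(2\beta+d)}}$$
is a positive power of $n$. By the Borel-Cantelli lemma, almost surely both moduli are $\lesssim t^2$ for all large $n$. ∎

## 4. A Slowly Modulated Data Model

### 4.1 Local Tilts and Their Environment

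**Definition 4.1 (design; level).** A *design* is a finite or countable family $\mathcal Q$ of disjoint open cubes $Q=y_Q+h_Q(0,1)^d\subseteq I$, with amplitudes $\delta_Q\in(0,\frac12]$ and memories $m_Q\in\mathbb N$, such that
$$m_Q\,\delta_Q^2\,h_Q^{d+2}\le1.\tag{4}$$
A *level for sample size $n$* is a subfamily of $q$ cubes with common side $h$, common amplitude $\delta$ and memory $2n$. Its volume is $p=qh^d$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|,|\nabla\varphi|\le1$, and let $\psi=\partial_d\varphi$. Put $\varphi_Q(y)=\varphi((y-y_Q)/h_Q)$, and define $\psi_Q$ likewise. For $z\in[-1,1]^{\mathcal Q}$, let
$$\Phi_z(y)=y+e_d\sum_Qz_Q\delta_Qh_Q\varphi_Q(y),\qquad\Psi_z=\Phi_z^{-1},\qquad f_z=1+\sum_Qz_Q\delta_Q\psi_Q.$$

**Lemma 4.2 (properties of the tilts).**

1. $\Psi_z$ is a 2-Lipschitz bijection of $I$. It preserves each cube, fixes all other points and pushes $\lambda$ forward to $f_z\lambda$.
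2. For $u\in Q$, we have $|\Psi_z(u)-\Psi_{z'}(u)|\le2\delta_Qh_Q|z_Q-z'_Q|$.
3. There is $\kappa\in(0,\frac12]$, independent of the design and of $z$, with the following properties. If $\delta_Q\le\kappa h_Q^s$ for all $Q$, then $f_z\in\mathcal F_s(R)$. If $\delta_Q\le\kappa h_Q^\beta$ for all $Q$, then $\Psi_z\in\mathcal H^G$.

*Proof.* The map $\Phi_z-\mathrm{Id}$ is $\frac12$-Lipschitz and vanishes outside the cubes. On each cube, $\Phi_z$ is a diffeomorphism with Jacobian $f_z$. This proves (1).

For $y=\Psi_z(u)$ and $y'=\Psi_{z'}(u)$, assertion (2) follows from
$$\tfrac12|y-y'|\le|\Phi_z(y)-\Phi_z(y')|=|\Phi_{z'}(y')-\Phi_z(y')|\le\delta_Qh_Q|z_Q-z_Q'|.$$

For (3), Lemma A.2 gives $\|f_z-1\|_{\mathcal C^s}\lesssim\kappa$ in the first case and $\|\Phi_z-\mathrm{Id}\|_{\mathcal C^{\beta+1}}\lesssim\kappa$ in the second. On $Q$, we have
$$\Psi_z(u)-u=h_Q\,G_{z_Q\delta_Q}\bigl((u-y_Q)/h_Q\bigr),\qquad G_a=(\mathrm{Id}+a\varphi e_d)^{-1}-\mathrm{Id}.$$
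The function $G_a$ is supported in $\operatorname{supp}\varphi$, depends smoothly on $a$ and vanishes for $a=0$. Its derivatives are thus $O(|a|)$, and Lemma A.2 gives $\|\Psi_z-\mathrm{Id}\|_{\mathcal C^{\beta+1}}\lesssim\kappa$. Finally, $\|\mathrm{Id}\|_{\mathcal C^{\beta+1}}=\sqrt d<\min\{K,\hat K\}$. ∎

We now let the tilts evolve. The *innovations* $X_{Q,j}$, for $Q\in\mathcal Q$ and $j\in\mathbb Z$, are independent copies of $\sin(\pi U)$ with $U$ uniform on $\mathbb T$. For a parameter $\theta\in\{-1,0,1\}^{\mathcal Q}$, the *environment* is
$$\zeta_Q(i)=\sin\bigl(\theta_Q+W_Q(i)\bigr),\qquad W_Q(i)=m_Q^{-1/2}\sum_{j=i}^{i+m_Q-1}X_{Q,j}.\tag{5}$$
Since $W_Q(i)$ is symmetric with variance $\frac12$, we have $\mathbb E\cos W_Q(i)\ge\frac34$. Hence
$$\mathbb E\zeta_Q(i)=\sin(\theta_Q)\,\mathbb E\cos W_Q(i)\in\theta_Q\cdot[\tfrac12,1].\tag{6}$$
We say that $\mu$ has *sign pattern* $\theta$ if $\mu=f_z\lambda$ with $z_Q\in\theta_Q\cdot[\frac12,1]$ for all $Q$. Sign pattern $0$ means $\mu=\lambda$.

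The next lemma is the only place where (4) is used.

**Lemma 4.3 (influence of the innovations).** Suppose that a function $G$ of $z(1),\dots,z(n)\in[-1,1]^{\mathcal Q}$ satisfies
$$|G(z)-G(z')|\le2\sum_{i=1}^nL_i\sum_Q\delta_Qh_Q^{d+1}|z_Q(i)-z_Q'(i)|.\tag{7}$$
Then $G(\zeta(1),\dots,\zeta(n))$ is separately Lipschitz in the innovations, with coefficients $\Lambda_{Q,j}$ such that $\sum_{Q,j}\Lambda_{Q,j}^2\le4\sum_iL_i^2$.

*Proof.* Set $L_i=0$ for $i\notin\{1,\dots,n\}$. By (5), we may take
$$\Lambda_{Q,j}=2\delta_Qh_Q^{d+1}m_Q^{-1/2}\sum_{j-m_Q<i\le j}L_i.$$
The Cauchy-Schwarz inequality and (4) give
$$\sum_j\Lambda_{Q,j}^2\le4m_Q\delta_Q^2h_Q^{2d+2}\sum_iL_i^2\le4h_Q^d\sum_iL_i^2.$$
The cubes are disjoint, so $\sum_Qh_Q^d\le1$. ∎

### 4.2 Lower Bounds for Modulated Samples

**Definition 4.4 (modulated sample).** A sample $Y_1,\dots,Y_n$ is *modulated* if its conditional law given the innovations is obtained from $\zeta(1),\dots,\zeta(n)$ by a Markov kernel that does not depend on $\theta$, and if under this conditional law the $Y_i$ are pairwise independent with densities $f_{\zeta(i)}$.

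The following rate will measure how closely GAL follows the current tilts:
$$\tau_n=n^{-\beta/\max\{2\beta+d,\,2d\}}\log n.$$
Note that $\tau_n=o(\rho_n(\beta)^{1/2})$ whenever $\beta>d/2-1$.

**Proposition 4.5 (a level does not average out).** There are $c>0$ and $n_0$ such that the following holds for every modulated sample of size $n\ge n_0$ and every level for that sample size.

1. Let the $\theta_Q$ be independent fair signs and let $\hat\mu$ be any estimator. With probability at least $1-e^{-cq}$, every $\mu$ with sign pattern $\theta$ satisfies $d_{JS}(\mu,\hat\mu)\ge c(p\delta)^2$.
2. If $\theta=0$, then $\mathbb E\,\omega_s(\mu_n-\lambda,1)\ge c\,p\delta h^s$.
3. If $\theta=0$ and $\Psi_z\in\mathcal H^G$ for all $z$, then $d_{JS}(\lambda,\mu_{\hat\phi_n})\ge c(p\delta)^2$ with probability at least $1-e^{-cq}-\tau_n/(cp\delta)$.

*Proof.* In this proof, $Q$ ranges over the level. All the sums $W_Q(1),\dots,W_Q(n)$ contain the term
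$$V_Q=(2n)^{-1/2}\sum_{j=n}^{2n}X_{Q,j}.$$
By Prokhorov's theorem [11], the central limit theorem holds in total variation for i.i.d. summands with a density and finite variance. So the law of $V_Q$ tends to $\mathcal N(0,\frac14)$ in total variation.

**Assertion 1.** For large $n$, the laws of $V_Q+1$ and $V_Q-1$ therefore have a common component of mass $c_0$, an absolute constant. We can generate $O_Q=\theta_Q+V_Q$ as follows. Independently of $\theta$, mark each cube with probability $c_0$. For a marked cube, draw $O_Q$ from the common component. For an unmarked cube, draw it from the remaining component that belongs to $\theta_Q$.

The estimator depends on the pairs $(\theta_Q,V_Q)$ only through the $O_Q$. Given the marks, the $O_Q$ and $\hat\mu$, the signs of the marked cubes are thus independent and fair. Guess $\theta_Q=1$ if $\hat\mu(\psi_Q)>0$, and $\theta_Q=-1$ otherwise. The number of marked cubes with a wrong guess is binomial with parameters $q$ and $c_0/2$. By Hoeffding's inequality, it is at least $c_0q/4$ with probability at least $1-e^{-c_0^2q/8}$.

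For a wrong guess, $\theta_Q\hat\mu(\psi_Q)\le0$. On the other hand, $\int\psi_Q=0$ gives $\theta_Q\mu(\psi_Q)\ge\frac12\delta h^d\|\psi\|_2^2$. The $\psi_Q$ have disjoint supports and are bounded by one, so
$$\|\mu-\hat\mu\|_1\ge\sum_Q|(\mu-\hat\mu)(\psi_Q)|\gtrsim p\delta.$$
Now apply (1).

**Assertion 2.** Let $\bar\zeta=\frac1n\sum_{i=1}^n\zeta(i)$. The conditional mean of $\mu_n$ given the innovations is $f_{\bar\zeta}\lambda$. Each $W_Q(i)-V_Q$ is symmetric, independent of $V_Q$ and of variance at most $\frac14$. As in (6), we get $\mathbb E[\bar\zeta_Q\mid V_Q]=\gamma\sin V_Q$ with $\gamma\ge\frac78$. Hence, for large $n$,
$$\mathbb E|\bar\zeta_Q|\ge\tfrac78\,\mathbb E|\sin V_Q|\ge c_1>0.\tag{8}$$
By Lemma A.2, the function $v=h^s\sum_Q\operatorname{sgn}(\bar\zeta_Q)\psi_Q$ has $\|v\|_{\mathcal C^s}\lesssim1$. It depends on the innovations only, so
$$\mathbb E(\mu_n-\lambda)(v)=h^{s+d}\delta\|\psi\|_2^2\sum_Q\mathbb E|\bar\zeta_Q|\gtrsim p\delta h^s.$$

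**Assertion 3.** The $\bar\zeta_Q$ are independent. By (8) and Hoeffding's inequality, with probability at least $1-e^{-c_1^2q/2}$,
$$\|f_{\bar\zeta}-1\|_1\ge\delta h^d\|\psi\|_1\sum_Q|\bar\zeta_Q|\ge\tfrac12c_1\|\psi\|_1\,p\delta.\tag{9}$$
Condition on the innovations and apply Proposition 2.3 with $\phi_*=\Psi_{\bar\zeta}$ and $t=\tau_n/\log n$. Lemma 3.1 applies to both moduli with $D=d$, and gives $\mathbb E\|f_{\hat\phi_n}-f_{\bar\zeta}\|_2\lesssim\tau_n$. By Markov's inequality, this distance exceeds half of the right-hand side of (9) with probability $\lesssim\tau_n/(p\delta)$. The triangle inequality and (1) finish the proof. ∎

## 5. Deterministic Realizations

Throughout the rest of the article, $\Gamma_0=101C_A+20$. This constant depends only on $d$.

### 5.1 Anosov Diffeomorphisms

Let $\mathcal Q=\{Q_0,\dots,Q_{q-1}\}$ be a finite design. Extend $\Psi_z$ to $[-1,1]^d$ so that it commutes with the coordinate reflections. Since $\Psi_z$ is the identity near $\partial I$, this defines a 2-Lipschitz diffeomorphism $\tilde\Psi_z$ of $\mathbb T^d$. It is jointly smooth in $z$ and its argument, and $\operatorname{fold}\circ\,\tilde\Psi_z=\Psi_z\circ\operatorname{fold}$.

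Fix $N,N'\in\mathbb N$ and a smooth 1-Lipschitz map $\eta:\mathbb T^2\to\mathbb R^d$. We read all innovations off one orbit of the cat map. For $w\in\mathbb T^2$, put
$$x_l=A_1^{Nl}w,\qquad X_{Q_r,j}=\sin\bigl(\pi x^{(1)}_{qj+r}\bigr),$$
where the superscript denotes the first coordinate. Define $\zeta(i;w)$ from these innovations by (5). Then $\zeta(i;w)=\zeta(0;A_1^{Nqi}w)$. Let
$$S=A_1^{Nq}\times A_d^{N'},\qquad H(w,u,v)=\bigl(w,\ \tilde\Psi_{\zeta(0;w)}(u+\eta(w)),\ v\bigr),\qquad T=H\circ S\circ H^{-1}.$$
The map $H$ is a $C^\infty$-diffeomorphism, and the image of Haar measure under $H$ is the smooth invariant distribution of $T$. With $(w_i,u_i,v_i)=S^i(w,u,v)$ and Haar distributed $(w,u,v)$, the states of $T$ and their observations are
$$\bigl(w_i,\ \tilde\Psi_{\zeta(i;w)}(u_i+\eta(w_i)),\ v_i\bigr),\qquad Y_i=\Psi_{\zeta(i;w)}\bigl(\operatorname{fold}(u_i+\eta(w_i))\bigr).\tag{10}$$

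**Proposition 5.1 (uniform concentration).** For every finite design and all $\theta,N,N',\eta$, the process $(Y_i)$ belongs to $\mathcal A(\Gamma_0)$, and its marginal law has sign pattern $\theta$.

*Proof.* Given $w$, the variable $Y_i$ has density $f_{\zeta(i;w)}$. The innovations are odd functions of $w$. They are orthogonal, since their frequencies are distinct up to sign. Thus $W_Q(i)$ is still symmetric with variance $\frac12$, and (6) gives the sign pattern.

Let $F$ be a function of $n$ states with coefficients $L_i$. Given $w$, it is a function of the points $(u_i,v_i)$ with coefficients $2L_i$. Its conditional variance proxy is therefore $4C_A\sum_iL_i^2$.

Its conditional mean is $G(w_1,\dots,w_n;\zeta(1;w),\dots,\zeta(n;w))$, where
$$G(w_1,\dots,w_n;z)=\int F\Bigl(\bigl(w_i,\tilde\Psi_{z(i)}(u_i+\eta(w_i)),v_i\bigr)_{i\le n}\Bigr)\,du\,dv$$
is defined for arbitrary arguments, the integral being over Haar probability measure. This function is $3L_i$-Lipschitz in $w_i$. It satisfies (7) in $z$ by Lemma 4.2 (2), because $\operatorname{fold}(u_i+\eta(w_i))$ lies in $Q$ with probability $h_Q^d$.

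Recall that $w_j=x_{qj}$. As a function of the points $x_l$, the conditional mean thus has coefficient at most $\pi\Lambda_{Q_r,j}+3L_j\mathbf 1_{r=0}$ in $x_{qj+r}$. By Lemma 4.3, the squares of these coefficients sum to at most $(8\pi^2+18)\sum_iL_i^2\le97\sum_iL_i^2$. Since $(x_l)$ is $C_A$-concentrated, $F$ has variance proxy $101C_A\sum_iL_i^2$. ∎

An estimator sees the observations exactly and might try to exploit their deterministic relations. The translation $\eta$ prevents this.

**Proposition 5.2 (imitation in total variation).** Fix a finite design, $n\in\mathbb N$ and $\epsilon>0$. There are $N,N'$ and a random choice of $\eta$ with the following property. For every $\theta$, the law of $(Y_1,\dots,Y_n)$ in (10), averaged over $\eta$, is within $\epsilon$ in total variation norm of the law of the modulated sample with conditionally independent coordinates.

*Proof.* As $N\to\infty$, any fixed number of consecutive points of a Haar distributed $A_d^N$-orbit converge weakly to independent uniform points. To see this, test against characters. If the integer vectors $\ell_0,\dots,\ell_r$ are not all zero, then $\sum_jA_d^{Nj}\ell_j\ne0$ for large $N$. Indeed, the last nonzero $\ell_j$ has a nonzero component in the expanding eigenspace, because the eigenvalues are irrational, and this component dominates. The same holds for $A_1$.

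Consider the space of $\mathbb R^d$-valued trigonometric polynomials on $\mathbb T^2$ of degree at most $n$. Draw $\eta$ uniformly from a ball around zero that is small enough to contain only 1-Lipschitz maps. For almost every $w$, the points $w_1,\dots,w_n$ are distinct. By Lagrange interpolation, evaluation at these points is surjective. Hence $(\eta(w_i))_{i\le n}$ has a density on $\mathbb T^{dn}$, which does not depend on $N'$.

Convolution with a fixed density turns weak convergence on a torus into convergence in total variation, as one sees by approximating the density in $L^1$ by continuous functions. Given $w$, the law of $(u_i+\eta(w_i))_{i\le n}$ therefore tends to Haar measure in total variation as $N'\to\infty$. By dominated convergence, the averaged law of the observations tends in total variation to the law with density
$$\int\prod_{i=1}^nf_{\zeta(i;w)}(y_i)\,dw.$$
For fixed $y_1,\dots,y_n$, the integrand is a continuous function of finitely many $x_l$. As $N\to\infty$, the density thus tends pointwise to $\mathbb E\prod_if_{\zeta(i)}(y_i)$, computed with independent innovations. Scheffé's lemma gives convergence in total variation. There are finitely many $\theta$, so it suffices to choose first $N$ and then $N'$ large. ∎

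### 5.2 A Single Finite-Dimensional System

For almost sure statements, we need one system that carries infinitely many levels. Let $\mathcal Q$ be any design, and let $\Psi_{\pm1}$ denote the tilts with $z\equiv\pm1$. For $x\in\mathbb T^{2d}$, write $x_i=(u_i,v_i)=A_d^ix$ and $U_i=\operatorname{fold}(u_i)$. Define
$$M=\Bigl\{\bigl(x_i,\Psi_{b_i}(U_i)\bigr)_{i\in\mathbb Z}\ :\ x\in\mathbb T^{2d},\ b\in\{-1,1\}^{\mathbb Z}\Bigr\}.$$
The distance between two sequences $(x_i,y_i)$ and $(x'_i,y'_i)$ is
$$\sum_{i\in\mathbb Z}3^{-|i|}\bigl(\operatorname{dist}(x_i,x_i')+|y_i-y_i'|\bigr).$$
The shift $T$ is a bi-Lipschitz homeomorphism of $M$, and the observable $y_0$ is 1-Lipschitz.

Give $\{-1,1\}^{\mathbb Z}$ the metric $\sum_i3^{-|i|}|b_i-b_i'|$. Since $\|A_d^{\pm1}\|<3$, the space $M$ is a Lipschitz image of $\mathbb T^{2d}\times\{-1,1\}^{\mathbb Z}$. It is therefore compact with finite box-counting dimension, and $T$ has finite topological entropy.

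To define a measure $\nu_\theta$ on $M$, let $x$ be Haar distributed and independent of the i.i.d. innovations of Section 4. Given both, draw the signs $b_i$ independently. The mean of $b_i$ is $\zeta_Q(i)$ if $U_i\in Q$, and zero if $U_i$ lies in no cube. The observations are $Y_i=\Psi_{b_i}(U_i)$.

**Proposition 5.3 (a concentrated system with modulated observations).** The measure $\nu_\theta$ is invariant and mixing, and the states of $(M,\nu_\theta,T)$ are $\Gamma_0$-concentrated. For every $n$, the sample $Y_1,\dots,Y_n$ is modulated. Its marginal law has sign pattern $\theta$.

*Proof.* Generate the signs with auxiliary i.i.d. uniform variables. The system is then a factor of the product of $A_d$ and a Bernoulli shift, so it is mixing.

For $j\ne i$, we have $u_j=au_i+a'v_i$ with integers $a$ and $a'\ne0$. Hence the $U_i$ are pairwise independent, and so are the $Y_i$ given the innovations. On $Q$, the conditional density of $Y_i$ is
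$$\tfrac{1+\zeta_Q(i)}2(1+\delta_Q\psi_Q)+\tfrac{1-\zeta_Q(i)}2(1-\delta_Q\psi_Q)=f_{\zeta(i)}.$$
Outside the cubes it equals one. So the sample is modulated, and (6) gives the sign pattern.

We first prove concentration for the pairs $(x_i,Y_i)$. Let $F$ be a function of $n$ pairs with coefficients $L_i$. We condition in three steps.

**The signs.** Flipping $b_i$ moves $Y_i$ by at most one. Given $x$ and the innovations, McDiarmid's inequality yields the variance proxy $\frac14\sum_iL_i^2$.

**The orbit.** The average of $F$ over the signs is $3L_i$-Lipschitz in $x_i$. To see this, let $U,U'$ be the folded points that belong to two values of $x_i$. If they lie in the same cube, then $b_i$ has the same law in both cases, and $|\Psi_b(U)-\Psi_b(U')|\le2|U-U'|$. Otherwise, the segment from $U$ to $U'$ contains a point outside all cubes. Both tilts fix this point, so $|\Psi_b(U)-\Psi_{b'}(U')|\le2|U-U'|$ for all signs $b,b'$. Given the innovations, the average thus has variance proxy $9C_A\sum_iL_i^2$.

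**The innovations.** Under the natural coupling, changing $\zeta_Q(i)$ by $a$ flips $b_i$ with probability $h_Q^d|a|/2$. Such a flip moves $Y_i$ by at most $4\delta_Qh_Q$. Hence the conditional mean of $F$ given the innovations satisfies (7). It is a uniform limit of the functions obtained by freezing all but finitely many innovations. Lemma 4.3 and McDiarmid's inequality, with $c_{Q,j}=2\Lambda_{Q,j}$, yield the variance proxy $4\sum_iL_i^2$.

Altogether, the pairs are $(9C_A+5)$-concentrated. Now let $F$ be a function on $M^n$ with coefficients $L_i$. Extend it to arbitrary sequences of pairs by McShane's formula, which preserves the coefficients. Evaluated along an orbit, it has coefficient $\sum_iL_i3^{-|j-i|}$ in the $j$-th pair. By Young's convolution inequality, the squares of these coefficients sum to at most $4\sum_iL_i^2$. Freezing distant pairs and passing to the uniform limit shows that the states are $(36C_A+20)$-concentrated. ∎

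## 6. Sharp Rates and the Regularity Threshold

### 6.1 Worst-Case Rates

Let $\Gamma\ge\Gamma_0$, and let $\mathcal S$ denote either $\mathcal A(\Gamma)$ or $\mathcal P(\Gamma)$.

**Theorem 6.1 (minimax rate under concentration).** For all $s>0$ and $R>1$, as $n\to\infty$,
$$\inf_{\hat\mu}\ \sup_{\substack{(Y_i)\in\mathcal S\\ f_\mu\in\mathcal F_s(R)}}\mathbb E\,d_{JS}(\mu,\hat\mu)\asymp n^{-\frac{2s}{2s+d+2}}.$$
For $s=\beta$, the same holds with the supremum taken over data with realizable $\mu$.

*Proof.* The upper bounds follow from Proposition 3.2. For the lower bounds, divide $I$ into cubes of side
$$h=\bigl\lceil(2n)^{1/(2s+d+2)}\bigr\rceil^{-1},$$
with amplitude $\delta=\kappa h^s$ and memory $2n$. This design satisfies (4) and consists of one level, with $p=1$ and $\delta^2\asymp\rho_n(s)$.

Fix an estimator and a large $n$. The event in Proposition 4.5 (1) depends only on $\theta$ and $\hat\mu$, and has probability at least $\frac34$ for the conditionally independent modulated sample. By Proposition 5.2, it has probability at least $\frac12$ for the data (10), on average over $\theta$ and $\eta$. Hence it has probability at least $\frac12$ for some fixed $\theta$ and $\eta$.

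By Proposition 5.1, the corresponding process lies in $\mathcal A(\Gamma_0)$ and has sign pattern $\theta$. Its risk is therefore at least $c\delta^2/2$. By Lemma 4.2 (3), its density lies in $\mathcal F_s(R)$, and its law is realizable if $s=\beta$. ∎

**Theorem 6.2 (worst-case generalization error).** For $0<s<1+d/2$, as $n\to\infty$,
$$\sup_{(Y_i)\in\mathcal S}\mathbb E\,\omega_s(\mu_n-\mu,1)\asymp n^{-\frac s{d+2}}.$$
The lower bound is attained with $\mu=\lambda$. In particular, $\sup_{\mathcal S}\mathbb E\,W_1(\mu_n,\mu)\asymp n^{-1/(d+2)}$, and for $k+\alpha<2+d/2$,
$$\sup_{(Y_i)\in\mathcal S}\mathbb E\,\varepsilon^\mu_{\rm gen}(n)\asymp n^{-\frac{k+\alpha-1}{d+2}}.$$

*Proof.* The upper bound is Lemma 3.1 with $D=d+2$. For the lower bound, divide $I$ into cubes of side $h=\lceil(2n)^{1/(d+2)}\rceil^{-1}$, with amplitude $\frac12$, memory $2n$ and $\theta=0$. Proposition 4.5 (2) gives the lower bound $ch^s/2$ for modulated samples. The modulus is at most 2, so Proposition 5.2 with $\epsilon=ch^s/8$ transfers half of this bound to some process in $\mathcal A(\Gamma_0)$. The last claim follows from (2). ∎

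The bound $\mathbb E\,\varepsilon^\mu_{\rm gen}(n)\le\hat\gamma_2n^{-1/2}$ of [1, Section 5.3] has a constant that depends on the system only through $C$ and $L$. By Theorem 6.2, no such bound exists for any $k+\alpha<2+d/2$.

### 6.2 Almost Sure Rates

**Proposition 6.3 (lower bounds along a single orbit).** Let $s>0$, $R>1$ and $0<\epsilon_n\to0$. There is a design with $\delta_Q=\kappa h_Q^s$ whose system $(M,T)$ from Section 5.2 has the following properties.

1. For every sequence of estimators $\hat\mu_n$, there is $\theta$ such that, under $\nu_\theta$,
$$\limsup_{n\to\infty}\frac{d_{JS}(\mu,\hat\mu_n)}{\epsilon_n\rho_n(s)}=\infty\qquad\text{almost surely}.\tag{11}$$
2. If $s=\beta>d/2-1$, then (11) holds for $\hat\mu_n=\mu_{\hat\phi_n}$ with $\theta=0$, so that $\mu=\lambda$.

*Proof.* For $l\in\mathbb N$, choose increasing sample sizes $n_l\ge n_0$. Let $h_l$ be the largest integer power of two with $2n_lh_l^{2s+d+2}\le1$, and put $\delta_l=\kappa h_l^s$ and $p_l=2^{-ld}$. We take $n_l$ so large that
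$$h_l\le4^{-l}\qquad\text{and}\qquad\epsilon_{n_l}\le p_l^2/l.$$
In the situation of (2), we also require $\tau_{n_l}\le2^{-l}p_l\delta_l$. This is possible because $\delta_l^2\asymp\rho_{n_l}(\beta)$ and $\tau_n=o(\rho_n(\beta)^{1/2})$.

Divide the cube $(2^{-l},2^{1-l})^d$ into cubes of side $h_l$, with amplitude $\delta_l$ and memory $2n_l$. Together, these form a design. Its $l$-th part is a level for sample size $n_l$, with volume $p_l$ and at least $2^{ld}$ cubes.

The exceptional probabilities in Proposition 4.5 (1), respectively (3), are summable over $l$. By Proposition 5.3 and the Borel-Cantelli lemma, almost surely
$$d_{JS}(\mu,\hat\mu_{n_l})\ge c(p_l\delta_l)^2\gtrsim l\,\epsilon_{n_l}\rho_{n_l}(s)$$
for all large $l$. This proves (2). It also proves (11) for random $\theta$, and Fubini's theorem provides a fixed $\theta$ for (1). ∎

We can now describe both sides of the threshold.

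**Theorem 6.4 (sharpness of the regularity threshold).** Let Assumption 2.1 hold.

1. Let $k+\alpha>2+d/2$. For every concentrated process with realizable $\mu$, almost surely,
$$d_{JS}(\mu,\mu_{\hat\phi_n})=O\Bigl(n^{-\frac{2(k+\alpha-1)}{2(k+\alpha)+d}}\Bigr),$$
where the exponent exceeds $\frac12$. No sequence of smaller order can replace this rate, even for $\mu=\lambda$. Moreover, GAL attains the minimax rate of Theorem 6.1 for realizable $\mu$.

2. Let $k+\alpha<2+d/2$. There are $a<\frac12$, a bi-Lipschitz homeomorphism of a compact metric space of finite box-counting dimension, a mixing invariant measure with $\Gamma_0$-concentrated states, and a 1-Lipschitz observable, such that
$$\limsup_{n\to\infty}\ n^a\,d_{JS}(\mu,\mu_{\hat\phi_n})=\infty\qquad\text{almost surely}.$$
Here $\mu$ is realizable and has a strictly positive $C^{k,\alpha}$ density. If $k+\alpha>d/2$, one can take $\mu=\lambda$.

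*Proof.* The rate in (1) is $\rho_n(\beta)$. The assertions follow from Proposition 3.3, Proposition 6.3 (2) and Theorem 6.1.

For (2), we have $\beta<1+d/2$. Let $\epsilon_n=1/\log(n+1)$. If $\beta>d/2-1$, apply Proposition 6.3 (2) with $s=\beta$. Otherwise, apply Proposition 6.3 (1) to GAL with $s=\beta+1=k+\alpha$. In this case, Lemma 4.2 (3) shows that $f_\mu\in\mathcal F_s(R)$ and that $\mu$ is realizable. In both cases $s<1+d/2$, so we can choose $a$ with $\frac{2s}{2s+d+2}<a<\frac12$. ∎

## 7. Conclusions and Outlook

We have shown that the Lipschitz concentration inequality is a strictly weaker resource for learning than independence, and that the difference amounts to two dimensions. For $C^{k,\alpha}$ densities, this gives three regimes.

- If $k+\alpha<1+d/2$, no method reaches the rate $n^{-1/2}$.
- If $1+d/2<k+\alpha<2+d/2$, the estimator of Proposition 3.2 beats that rate. GAL with the hypothesis spaces of [1], whose generated densities have one derivative less, misses it even for the uniform distribution.
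- If $k+\alpha>2+d/2$, GAL beats it as well.

At the threshold $k+\alpha=2+d/2$ itself, our arguments place the worst-case expected error of GAL between $n^{-1/2}$ and $n^{-1/2}\log n$. We have not determined the logarithmic factor, nor the exact rate of GAL below the threshold.

Our Anosov examples depend on $n$, and their derivatives are not uniformly bounded. The dependence on $n$ is unavoidable. A fixed Young tower also satisfies concentration for Hölder observables of every exponent [4, Section 7.1], so Lemma 3.1 applies to it with every $D>d$. Our results show that the constants involved cannot be controlled by the Lipschitz concentration constant. The system in Theorem 6.4 does not depend on $n$, but it is only bi-Lipschitz. It remains open whether a single smooth volume-preserving diffeomorphism can be concentrated and still lose two dimensions.

## Appendix A. Hölder Spaces

**Lemma A.1 (frequency decomposition).** Let $s>0$ and $f\in\mathcal C^s$. For $j\in\mathbb N_0$, there are trigonometric polynomials $P_jf$ on $\mathbb T^d$, with frequencies $|\ell|_\infty\le2^j$, such that
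$$\|P_jf\|_{L^2(\mathbb T^d)}\lesssim\|f\|_2,\qquad\|P_{j+1}f-P_jf\|_{L^\infty(\mathbb T^d)}+\|f-P_jf\|_{L^\infty(I)}\lesssim2^{-js}\|f\|_{\mathcal C^s}.$$
If $s>1$, then moreover
$$\operatorname{Lip}(f)\lesssim2^{j(1+d/2)}\|f\|_2+2^{-j(s-1)}\|f\|_{\mathcal C^s}.$$

*Proof.* Let $r=\lceil s\rceil-1$. Extend $f$ across the face $y_1=0$ by the usual reflection formula
$$f(-t,y')=\sum_{i=1}^{r+1}c_if(t/i,y'),\qquad\text{where}\quad\sum_ic_i(-1/i)^l=1\ \text{ for }0\le l\le r.$$
Repeat this for the other faces, multiply by a smooth cutoff that equals one on $I$ and is supported in $(-\frac12,\frac32)^d$, and periodize. The resulting extension $f\mapsto\tilde f$ is bounded both on $L^2$ and on $\mathcal C^s$.

Let $\vartheta\in C_c^\infty((-1,1)^d)$ be even and equal to one near zero. Obtain $P_jf$ by multiplying the Fourier coefficients of $\tilde f$ by $\vartheta(2^{-j}\ell)$. The $L^2$-bound follows from Parseval's identity. The multiplier acts by convolution with a rescaled Schwartz function of integral one whose higher moments vanish. Taylor's formula thus gives $\|\tilde f-P_jf\|_\infty\lesssim2^{-js}\|f\|_{\mathcal C^s}$, and hence the second bound.

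For $s>1$, the same argument gives $\|\nabla\tilde f-\nabla P_jf\|_\infty\lesssim2^{-j(s-1)}\|f\|_{\mathcal C^s}$. The Cauchy-Schwarz inequality for the Fourier coefficients gives $\|\nabla P_jf\|_\infty\lesssim2^{j(1+d/2)}\|f\|_2$. ∎

**Lemma A.2 (sums of disjoint bumps).** For each cube $Q$ of a design, let $G_Q\in C_c^\infty((0,1)^d)$ have all derivatives up to order $\lceil s\rceil$ bounded by $ah_Q^s$. Then
$$\Bigl\|\sum_QG_Q\bigl((\cdot-y_Q)/h_Q\bigr)\Bigr\|_{\mathcal C^s}\lesssim a.$$

*Proof.* Let $r=\lceil s\rceil-1$. For $l\le r+1$, the derivatives of order $l$ of a summand are bounded by $ah_Q^{s-l}$. Over a distance $t$, its derivatives of order $r$ therefore change by
$$\lesssim a\min\{h_Q^{s-r},\,h_Q^{s-r-1}t\}\le a\,t^{s-r}.$$
At most two summands contribute at any two given points. For an infinite design, $h_Q\to0$, so the series converges in $C^r$ and the bounds pass to the limit. ∎
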